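# Burkhardt's label propagation and Hash-to-Min can need nearly log steps on randomly numbered graphs of small diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest parallel algorithms for connected components pass minimum labels along edges and rewire the graph as they go. Burkhardt conjectured that his label propagation algorithm takes $O(\log n)$ steps, and Hash-to-Min was conjectured to take $O(\log D)$ steps on graphs of diameter $D$. The known counterexample to the second conjecture depends on an adversarial numbering of the vertices. This leaves open whether one random renumbering makes these algorithms fast when the diameter is small.

We show that it does not. For every large $n$ we construct a connected graph with $n$ vertices, fewer than $2n$ edges, and diameter at most $\log^5 n$. On this graph Burkhardt's PRAM, Stream-Sort, and MapReduce algorithms, and Hash-to-Min, take $\Omega(\log n/\log\log n)$ steps for all but an $n^{-\omega(1)}$ fraction of the numberings. To our knowledge, the best previous bound for random numberings at this diameter was $\Omega(\log\log n)$.

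## 1 Introduction

Let $G=(V,E)$ be a simple, undirected graph with $n$ vertices, $m$ edges, and diameter $D$. The vertices are numbered $1,\dots,n$ and are compared by their numbers. Each vertex $v$ keeps a label $L[v]$, and the goal is to make this label the smallest vertex in the component of $v$. Logarithms are base two.

Burkhardt [3] does this with a very short rule. A directed edge $(v,u)$ offers $L[v]$ to $u$ and is replaced by $(u,L[v])$. If $u$ is already $L[v]$, the edge is reversed instead. He conjectured convergence in $O(\log n)$ steps. Nothing better is possible on a path, so any improvement must come from graphs of small diameter. There, more complicated algorithms need only $O(\log D+\log\log n)$ steps [2, 4, 7].

The known obstacle for the simple algorithms is a grid of Andoni et al. [1], whose very long columns are numbered in sorted order. Renumbering the vertices at random destroys this order and costs almost nothing. We show that a hard order can nevertheless be built into the graph itself.

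The construction has three parts.

- A large clique probably contains a smaller number than a small clique does. We can only afford polylogarithmic ratios between consecutive clique sizes, so many of these comparisons will go the wrong way.
- A *ladder* delivers a label at a prescribed step. It works at the greatest speed the algorithm can reach, so a wrong comparison can make it late but never early. We correct lateness by placing ladders in parallel.
- Ladders are long, so we bypass them with short paths. Each position on such a path has a *clock*, built from faster deliveries, that supplies a better label at every step. The position then rejects its neighbors' labels, and the path does not contract. We correct faulty clocks by placing them in series.

## 2 Our contribution

Section 3 defines two classes of processes. *One-way* processes include Algorithms 1, 2, and 3 of [3]. *Two-way* processes include Hash-to-Min [9].

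**Theorem 1.** *Let $n$ be sufficiently large and let $T=\lfloor \log n/(200\log\log n)\rfloor$. There is a connected graph with $n$ vertices, fewer than $2n$ edges, and diameter at most $\log^5 n$ with the following property. With probability at least $1-2^{-T^2/2}$ over a uniformly random numbering, every one-way process and every two-way process takes at least $T-1$ steps to converge.*

Thus the $O(\log n)$ bound proposed in [3] cannot be lowered by more than an $O(\log\log n)$ factor, even if the graph is sparse, has polylogarithmic diameter, and is numbered at random. The $O(\log D)$ conjecture for Hash-to-Min fails by an exponential margin under the same assumptions. The failure probability is $n^{-\omega(1)}$, so taking the best of polynomially many random numberings does not help.

**Table 1.** Comparison with earlier lower bounds.

| Algorithm | Numbering | Diameter | Steps | Reference |
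|---|---|---|---|---|
| Any message-passing algorithm | any | $D$ | $\Omega(\log D)$ | Liu, Tarjan [6] |
| Hash-to-Min | any | $n-1$ | $\Omega(\log n)$ | Łącki et al. [5] |
| Hash-to-Min | adversarial | $O(\log n)$ | $\Omega(\log n)$ | Andoni et al. [1] |
| Algorithms 1–3 of [3] | random | $\le\log^5 n$ | $\Omega(\log n/\log\log n)$ | This paper |
| Hash-to-Min | random | $\le\log^5 n$ | $\Omega(\log n/\log\log n)$ | This paper |

The theorem concerns a numbering that is drawn once. It does not cover algorithms that draw new priorities in every round, or that move both ends of an edge in one step.

Section 4 reviews related work. Section 5 builds the graph, and Section 6 contains the only use of probability. Section 7 bounds the speed of labels, Section 8 analyzes ladders and clocks, and Section 9 completes the proof.

## 3 Computational model

The state at step $t\ge1$ is a set $E_t$ of directed edges and a label array $L_t$. The set $E_1$ holds both orientations of every edge of $G$. Put $L_0[v]=v$ and
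$$L_t[v]=\min\bigl(\{L_{t-1}[v]\}\cup\{u:(v,u)\in E_t\}\bigr).\tag{1}$$
Step $t$ builds $E_{t+1}$, always discarding loops. At this step the *child* of $(v,u)$ is $(u,L_t[v])$, and the *pointer edges* are the pairs $(v,L_t[v])$ and $(L_t[v],v)$ for $v\in V$.

**Definition 1.** In a *one-way process*, every edge of $E_{t+1}$ is a pointer edge or the child of an edge of $E_t$. The child of $(v,u)\in E_t$ must be included whenever $L_t[v]<\min(v,L_t[u])$.

**Definition 2.** In a *two-way process*, $E_{t+1}$ consists of the children of all edges of $E_t$, their reverses, and any set of pointer edges.

The optional edges may be chosen in any way, even with knowledge of the whole graph. A process has *converged* after $t$ steps if $L_{t+1}$ is constant on each component.

**Observation 1.** *Algorithms 1, 2, and 3 of [3] are one-way processes. Hash-to-Min is a two-way process.*

*Proof.* Algorithm 1 replaces $(v,u)$ by its child if $u\ne L_t[v]$, and otherwise by the pointer edge $(u,v)$. In the second case $v>u$, so its label update agrees with (1). Multiplicities have no effect on labels.

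Algorithms 2 and 3 take the label of $v$ to be the minimum of $v$ and its out-neighbors. A vertex with $L_t[v]\ne v$ emits its pointer edges and the children of its out-edges. The edge $(v,L_t[v])$ is always kept, which gives (1). A child $(u,L_t[v])$ is removed as old only if it lies in $E_t$, and then $L_t[u]\le L_t[v]$.

In Hash-to-Min each $v$ holds a set $S_v$, initially its closed neighborhood. It sends $\min S_v$ to each member of $S_v$, and sends $S_v$ to $\min S_v$. Its next set is the union of what it receives. Let $E_t$ be the pairs $(v,u)$ with $u\in S_v$ and $u\ne v$. The relation $u\in S_v$ stays symmetric, so $v$ receives $\min S_w$ from $w=\min S_v$. By induction $\min S_w\le w$, so minima never increase and $\min S_v$ obeys (1). The messages create all children and their reverses, together with the pointer edges of $v$ when $v\in S_v$. ∎

## 4 Related work

Rastogi et al. [9] introduced Hash-to-Min and conjectured that it takes $O(\log D)$ rounds. Andoni et al. [1, Appendix I] refuted this with their sorted grid. Burkhardt [3] ran his algorithm on the same grids and observed a number of steps linear in the diameter. In that example a short path fails to contract because its vertices keep finding better labels elsewhere. Our clocks use this idea, but they cannot rely on long sorted paths.

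Łącki, Mirrokni, and Włodarczyk [5] studied contraction with fresh random priorities and proved $O(\log\log n)$ convergence for a variant of it on a class of random graphs. Their lower bounds use paths. The argument that the length of an edge grows by only a constant factor per round appears in [5, 6]. Lemma 3 extends it to graphs with temporarily blocked shortcuts.

Liu and Tarjan [6] gave lower bounds for several other minimum-label algorithms under chosen numberings. Their *generators* produce a given graph after a given number of rounds. Our links play a similar role for a single edge, under a random numbering. Correcting two kinds of error by series and parallel repetition goes back to Moore and Shannon [8].

## 5 Principal construction

Let $T$ be as in Theorem 1 and put $g=T^{15}$. A *node of rank $r$* is a clique on $g^r$ vertices. We write nodes in upper case and their smallest vertices in lower case, so $z=\min Z$.

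We define a *link of order $k$* from a node $C$ to a node $C'$ recursively. These two nodes are its *terminals*, and its other vertices form its *interior*. A link of order 1 consists of all edges between $C$ and $C'$. A link of order $k\ge2$ consists of $T^2$ ladders and one line, defined next. Apart from the terminals, all their nodes are new.

**Definition 3.** A *ladder* has nodes $Z_{-1},Z_0,\dots,Z_{k-1}$, where $Z_{k-2}=C$ and $Z_{k-1}=C'$. It has a link of order 1 from $Z_{-1}$ to $Z_0$, and a link of order $t$ from $Z_{t-2}$ to $Z_t$ for $1\le t\le k-1$. The *index* of $Z_t$ is $t$.

**Definition 4.** A *clock* has a *base* $Z_0$ of index 0, and nodes $Y_{i,t}$ of index $t$ for $1\le t\le i\le k-1$. Write $Z_t=Y_{t,t}$. Its links of order $t$ go

- from $Z_j$ to $Y_{i,t}$, for every $i\ge t$ and every $j\in\{t-2,t-1\}$ with $j\ge0$;
- from $Y_{i,t}$ to $Y_{i,t+1}$, for every $i>t$.

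**Definition 5.** A *line* is a sequence of $2T^3$ clocks. The node $C$, the bases of the clocks, and $C'$ are connected in this order by links of order 1, called *joints*. The line is divided into $T^2$ *runs* of $2T$ consecutive clocks.

The nodes and links named in these definitions, other than $C$ and $C'$, are the *own* nodes and links of the link being built. There are $O(T^5)$ of them when $k\le T$, hence at most $T^6$.

A *frame* is a ladder or a clock, including the interiors of its links. The *frame distance* between two of its named nodes is their shortest-path distance when a link of order $t$ counts as one edge of length $2^{t-1}$. In this metric a ladder is a path, and for $t\ge1$,
$$\operatorname{dist}(Z_{t-2},Z_{t-1})=\operatorname{dist}(Z_{t-2},Z_t)=2^{t-1}\tag{2}$$
whenever the nodes exist. In particular its total length is $2^{k-1}$.

$$C=Z_3\;\overset{4}{\text{———}}\;Z_1\;\overset{1}{\text{—}}\;Z_{-1}\;\overset{1}{\text{—}}\;Z_0\;\overset{2}{\text{——}}\;Z_2\;\overset{8}{\text{—————}}\;Z_4=C'$$

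**Figure 1.** A ladder for $k=5$, with the lengths of its links.

To assign ranks, give each link an *offset* $\beta$. Its own links have offset $\beta-4$. Its own nodes of index $t$ have rank $2t+\beta$, except that the nodes $Z_t$ of a clock have rank $2t+\beta+1$.

The graph $G$ is a link of order $T$ and offset $4T$ between two nodes of rank $6T$, with leaves attached to one terminal vertex to bring the number of vertices to $n$. Orders decrease at each level of nesting, so all ranks are positive.

**Lemma 1.** *In a link of order $k\ge2$ and offset $\beta$, the terminals have rank at least $2k+\beta$, the own nodes have smaller rank, and the interior has at most $2T^6g^{2k+\beta-1}$ vertices. The graph $G$ is connected, has fewer than $2n$ edges, and has diameter at most $\log^5n$.*

*Proof.* The terminal bound holds for the outermost link. A terminal of an own link of order $t$ is either a terminal of the enclosing link or an own node of index at least $t-2$. Its rank is therefore at least $2t+\beta-4$, as required. Own nodes have rank at most $2(k-1)+\beta+1$. By induction on $k$, the interior has at most
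$$T^6g^{2k+\beta-1}+T^6\cdot2T^6g^{2k+\beta-7}\le2T^6g^{2k+\beta-1}$$
vertices. Before the leaves are added there are thus at most $3g^{6T}=3T^{90T}\le\sqrt n$ vertices. Hence $G$ is well defined and $m<2n$.

The terminals of every link are connected by a path of at most $\ell=2T^3+1$ edges. Each own node of a link reaches a terminal through at most $T$ own links and part of the line, so within $(T+1)\ell$ edges. There are at most $T$ levels of nesting. The diameter is therefore $O(T^5)$, which is at most $\log^5n$ for large $n$. ∎

## 6 Random numbering

**Definition 6.** A ladder or a run of a link is *sorted* if both of the following hold.

- **(S1)** If $U$ and $W$ are named nodes in it, $U$ is an own node, and $U$ has lower rank than $W$, then $\min W<\min U$.
- **(S2)** For each link in it, every interior vertex is larger than the minima of both terminals.

A numbering is *good* if every link of order at least 2 has a sorted ladder and a sorted run.

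**Lemma 2.** *A uniformly random numbering is good with probability at least $1-2^{-T^2/2}$.*

*Proof.* Give the vertices independent uniform values in $[0,1]$ and number them by increasing value. Put $\theta_r=T^2g^{-r}$. Let $\mathcal A$ be the event that, for every $r$, every node of rank $r$ contains a value at most $\theta_r$. It fails with probability at most $ne^{-T^2}$.

Fix a link of order at least 2 and offset $\beta$. Call one of its ladders or runs *quiet* if

- each own node in it, of rank $r$, has only values above $\theta_{r+1}$, and
- each own link in it, of order $t$, has only values above $\theta_{2t+\beta-4}$ in its interior.

By Lemma 1, each of these at most $T^6$ conditions fails with probability at most $2T^8/g=2T^{-7}$. So a ladder or run is quiet with probability at least $1/2$. Different ladders and runs involve disjoint sets of values, because the conditions exclude the two terminals. The link therefore lacks a quiet ladder or a quiet run with probability at most $2\cdot2^{-T^2}$.

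On $\mathcal A$, the first condition gives (S1). The second gives (S2) by the terminal ranks in Lemma 1. There are at most $n$ links of order at least 2, so the total failure probability is at most $3n\,2^{-T^2}\le2^{-T^2/2}$. ∎

From now on fix a good numbering and a one-way or two-way process. We assume nothing about the order within the other ladders and runs.

## 7 Speed of propagation

Let $e$ be a joint between two clocks. Let $B_1(e)$ be the edges of $e$ in both orientations. Let $B_{t+1}(e)$ consist of the children at step $t$ of the pairs in $B_t(e)$, together with their reverses if the process is two-way.

**Definition 7.** A joint $e$ between two clocks of a link of order $k$ is a *gate of order $k$* if the following holds for every $t<k$ and every $(v,u)\in B_t(e)$. The vertices $v$ and $L_t[v]$ lie in one of the two clocks, and $u$ lies in the other.

It follows that the pairs in $B_k(e)$ also have one end in each clock.

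**Definition 8.** A function $f:V\to\mathbb R$ is *admissible* if every edge $\{u,v\}$ of $G$ satisfies one of the following.

- $|f(u)-f(v)|\le1$.
- The edge belongs to a gate of some order $k$, the function $f$ is constant on each of its two clocks, and the two values differ by at most $2^{k-1}$.

**Lemma 3.** *If $f$ is admissible, then $|f(v)-f(L_t[v])|\le2^{t-1}$ for all $v$ and all $t\ge1$.*

*Proof.* Call $|f(v)-f(u)|$ the *span* of $(v,u)$, and call the gates in the second case of Definition 8 *steep*. Along with the lemma we prove by induction that every edge of $E_t$ either has span at most $2^{t-1}$ or lies in $B_t(e)$ for a steep gate $e$ of order greater than $t$. This holds for $E_1$.

By (1), a label $L_t[v]$ equals $L_{t-1}[v]$ or is the head of an edge $(v,u)\in E_t$. In the second case the edge cannot lie in $B_t(e)$ for a gate of order greater than $t$, since $u$ and $L_t[v]$ would be in different clocks. This gives the label bound at step $t$.

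Now consider an edge of $E_{t+1}$, up to reversal. A pointer edge has span at most $2^{t-1}$. The child of an edge of span at most $2^{t-1}$ has span at most $2^t$. Any other child lies in $B_{t+1}(e)$ for a steep gate of order $k>t$. If $k>t+1$ we are done. If $k=t+1$, it has one end in each clock, so its span is at most $2^{k-1}=2^t$. ∎

**Lemma 4.** *Suppose every link of order $2,\dots,k$ has a gate. Assign to the terminals of a link of order $k$ two values that differ by at most $2^{k-1}$. These extend to the interior so that all values lie between the two and every edge of the link satisfies Definition 8.*

*Proof.* This is immediate for $k=1$. For $k\ge2$, a gate splits the line into two parts. Give each part, with all of its clocks, the value of its terminal. On each ladder interpolate linearly in frame distance. The ladder has length $2^{k-1}$, so the values across a link of order $t$ differ by at most $2^{t-1}$. Extend to these links by induction. ∎

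The next lemma shows that no label arrives early.

**Lemma 5.** *Suppose every link of order $2,\dots,k-1$ has a gate. Let $F$ be a frame of a link of order $k$ that satisfies (S2), let $v$ lie in a named node $U$ of $F$, and let $t\ge1$. Let $\mu$ be the smallest vertex in the named nodes within frame distance $2^{t-1}$ of $U$. Then $L_t[v]\ge\mu$ in each of these cases.*

*(a) $F$ is a ladder and both of its ends are at frame distance at least $2^{t-1}$ from $U$.*

*(b) $F$ is a clock and $L_t[v]$ lies in $F$.*

*Proof.* On each named node $W$ put $f=\min(\operatorname{dist}(U,W),\,2^{t-1}+1)$, and extend $f$ to $F$ by Lemma 4. Outside $F$ let $f$ be constant, equal to $2^{t-1}+1$ in case (a) and to its value on the base in case (b). A ladder meets the rest of $G$ only at its ends, and a clock only at its base. So $f$ is admissible.

Lemma 3 gives $f(L_t[v])\le2^{t-1}$. In both cases $L_t[v]$ then lies in $F$. It lies either in a named node within distance $2^{t-1}$ of $U$, or in the interior of a link with such a node as a terminal. By (S2) it is at least $\mu$. ∎

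## 8 Ladders and clocks

**Definition 9.** A link of order $k$ from $C$ to $C'$ with $c'<c$ *fires* if $L_k[c]\le c'$ and, when the process is two-way, both $(c,c')$ and $(c',c)$ lie in $E_k$.

**Lemma 6.** *Every link with $c'<c$ fires, and every link of order at least 2 has a gate.*

We use induction on the order. Links of order 1 fire by the definition of $E_1$. Fix a link of order $k\ge2$ and assume the lemma for all smaller orders. The next two claims complete the induction.

**Claim 1.** *If $c'<c$, the link fires.*

*Proof.* Take a sorted ladder. By (S1) and the assumption,
$$z_{-1}>z_0>\dots>z_{k-2}=c>z_{k-1}=c'.$$
Let $1\le t\le k-1$. By (2), the nodes within distance $2^{t-1}$ of $Z_{t-2}$ have index at most $t$, and both ends of the ladder are at least that far away. Lemma 5(a) gives $L_t[z_{t-2}]\ge z_t$. The link from $Z_{t-2}$ to $Z_t$ fires, so
$$L_t[z_{t-2}]=z_t.\tag{3}$$
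If $t\le k-2$, then every node of index at least $t$, including both ends, is at distance at least $2^t$ from $Z_{t-1}$. Lemma 5(a) gives
$$L_t[z_{t-1}]\ge z_{t-1}>z_t.\tag{4}$$

We have $(z_{-1},z_0)\in E_1$. Suppose $(z_{t-2},z_{t-1})\in E_t$ with $t\le k-2$. By (3) its child is $(z_{t-1},z_t)$, and by (4) either kind of process must include this child. Hence $(z_{k-3},c)\in E_{k-1}$, and by (3) its child is $(c,c')$.

A two-way process includes this child and its reverse. A one-way process includes it unless $L_{k-1}[c]\le c'$ already. In every case $L_k[c]\le c'$. ∎

**Claim 2.** *The middle joint of a sorted run is a gate.*

*Proof.* For each clock of the run define its *holders* $H_t$ at step $t$.

- In a one-way process, $H_1=H_2=Z_0$, and $H_t=\{z_{t-2}\}$ for $t\ge3$.
- In a two-way process, $H_t=Z_0\cup\{z_1,\dots,z_{t-1}\}$.

We prove the following by induction on $t=1,\dots,k-1$, for every clock $K$ that has at least $t$ clocks of the run on each side.

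1. In a two-way process, $(v,y_{i,t})$ and $(y_{i,t},v)$ lie in $E_t$ for all $v\in H_t$ and $i\ge t$.
2. Every edge of $E_t$ with exactly one end in $K$ lies in $B_t(e)$ for one of the two joints $e$ at $K$.
3. For every vertex $v$ of $G$, we have $L_t[v]\in K$ if and only if $v\in K$.
4. $L_t[v]=z_t$ for all $v\in H_t$, and $L_t[y_{i,t}]=y_{i,t+1}$ for all $i>t$.

By induction these statements hold at all earlier steps for $K$ and for both neighboring clocks.

*Holders get their labels on time.* We first show, in each of these three clocks, statement 1 and
$$L_t[v]\le z_t\qquad(v\in H_t).\tag{5}$$
For $t=1$ both follow from the links of order 1. Let $t\ge2$.

In a two-way process, statement 1 holds for $v=z_{t-1}$ because the link from $Z_{t-1}$ to $Y_{i,t}$ fires. For $v\in H_{t-1}$, the edge $(y_{i,t-1},v)$ lies in $E_{t-1}$, and its child is $(v,y_{i,t})$ by statement 4. This proves statement 1, and taking $i=t$ gives (5).

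In a one-way process with $t=2$, the edge $(y_{2,1},v)\in E_1$ has child $(v,z_2)$. This child must be included because $z_2<\min(y_{2,1},z_1)$ and $L_1[v]=z_1$. For $t\ge3$, (5) holds because the link from $Z_{t-2}$ to $Z_t$ fires.

*Crossing edges.* Statement 2 is clear for $t=1$. For $t\ge2$, statement 3 at step $t-1$ shows that no pointer edge crosses the boundary of $K$, and that a child crosses it only if its parent does. So statement 2 persists.

Let $e$ be a joint at $K$. The pairs in $B_1(e)$ run between the two bases. At each step $s<t$, statement 4 turns a pair $(v,u)$ with $v\in H_s$ into $(u,z_s)$, where $z_s$ belongs to the clock of $v$. In a one-way process the pairs of $B_t(e)$ therefore run from $H_t$ of one clock to $H_{t+1}$ of the other. In a two-way process they run between the sets $H_t$ of the two clocks. In both cases:

(∗) The tail of a pair in $B_t(e)$ lies in $H_t$ of one clock, and its head lies in a named node of index less than $t$ in the other.

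*No label crosses.* If statement 3 failed for $v$, then $L_t[v]\ne L_{t-1}[v]$, so $(v,L_t[v])$ would be an edge of $E_t$ crossing the boundary of $K$. By statement 2, (∗), and (S1), the vertex $v$ would be a holder whose label is larger than the vertex $z_t$ of its own clock. This contradicts (5).

*No label is early.* By statement 3 we may apply Lemma 5(b) in $K$. A path of frame length at most $2^{t-1}$ uses only links of order at most $t$. Among these, only the links from $Y_{i,t}$ to $Y_{i,t+1}$ reach an index above $t$, and each of them already has length $2^{t-1}$.

So the nodes within distance $2^{t-1}$ of a holder have index at most $t$, and by (S1) their smallest vertex is at least $z_t$. Together with (5), this gives $L_t[v]=z_t$ on $H_t$.

Likewise, the only node of index above $t$ within that distance of $Y_{i,t}$ is $Y_{i,t+1}$. Hence $L_t[y_{i,t}]\ge y_{i,t+1}$, and equality holds because the link between these nodes fires. This proves statement 4 and completes the induction.

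The two middle clocks of the run have at least $T-1\ge k-1$ clocks on each side. By (∗) and statement 4, the joint between them is a gate. ∎

## 9 PRAM, Stream-Sort, and MapReduce

*Proof of Theorem 1.* Lemma 1 gives the size and diameter of $G$. By Lemma 2 the numbering is good with probability at least $1-2^{-T^2/2}$, and this event does not depend on the process.

For a good numbering and any one-way or two-way process, Lemma 6 gives a gate $e$ of order $T$ in the outermost link. The set $B_{T-1}(e)$ has tails in both clocks of $e$, and the label of each tail lies in its own clock. So $L_{T-1}$ is not constant, and the process has not converged after $T-2$ steps. ∎

**Corollary 1.** *On the graph of Theorem 1, with probability $1-n^{-\omega(1)}$ over a uniformly random numbering:*

- *Algorithm 1 of [3] takes $\Omega(\log n/\log\log n)$ time and $\Omega(m\log n/\log\log n)$ work on a PRAM.*
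- *Algorithm 2 of [3] takes $\Omega(\log n/\log\log n)$ passes in Stream-Sort.*
- *Algorithm 3 of [3] and Hash-to-Min take $\Omega(\log n/\log\log n)$ rounds in MapReduce.*

*Proof.* Apply Observation 1 and Theorem 1. Algorithm 1 replaces each edge by exactly one edge, so it processes $2m$ edges in every step. ∎

The factor $\log\log n$ comes from the ratio $g$ between clique sizes, which we need so that a whole run of clocks is likely to be sorted. We do not know whether this factor can be removed, and we do not prove a matching upper bound for random numberings.
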